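# Unequal Weights Can Beat Equal Weights: Worst-Case Expected Risk of Random Shrinkage for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shrinkage, the device behind ERMMA (Li et al. 2017), multiplies the weight of each training example by $\lambda$ with probability $s$. It was proposed to lower the constant in the $DL/\sqrt n$ bound on excess risk. This paper studies how far that constant can be lowered as $n\to\infty$, in the worst case over convex Lipschitz losses of unrestricted dimension and smoothness. For optimally tuned $L_2$-regularized risk minimization, the squared constant is exactly $1$ with equal weights and exactly $1/(1-s)$ when the selected examples are dropped. For $\lambda>0$ it is at least $\lambda/(1-s+s\lambda)$, and this bound is attained to first order as $\lambda\to1$. Mild shrinkage therefore strictly beats both alternatives, although the examples are i.i.d. and the weights ignore the data. At $s=\lambda=0.8$, the squared constant lies between $20/21$ and $41/42$. In contrast, for averaged stochastic gradient descent with weights redrawn every epoch and steps at most $2/\beta$, the best constant valid for all smoothness parameters $\beta$ is exactly $1$.

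## Introduction

Stability is a standard tool for bounding the expected risk of a learning method. For convex, $L$-Lipschitz and smooth losses with a minimizer within distance $D$ of the starting point, Hardt, Recht, and Singer (2016) bounded the excess risk of $T$ steps of averaged stochastic gradient descent (SGD) by $DL\sqrt{1/T+2/n}$. Li et al. (2017) proposed ERMMA, which shrinks the updates of a random fraction $s$ of the examples by a factor $\lambda$. Their Theorem 6 replaces the number $2$ by $2(1-s+s\lambda)^2/\lambda$. They conclude that shrinking examples can be better than either keeping or dropping them.

A comparison of upper bounds cannot establish this conclusion. There is also reason to doubt it: unequal weights on i.i.d. data reduce the effective sample size, and the leave-one-out bound is best for equal weights. Settling the question requires a lower bound with the exact constant, and an upper bound that goes beyond stability.

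This paper provides both. We construct instances on which the whole regularization path of the equally weighted estimator has excess risk at least $(1-o(1))DL/\sqrt n$. We then prove that, with mild shrinkage held fixed during training, every instance is easier by a constant factor. To first order, the generalization term depends on the *smallest* weight while the regularization bias depends on the *mean* weight. Finally, we show that redrawing the weights every epoch removes the gain.

Like the theorems of Li et al., these results concern general convex losses. They make no claim about nonconvex matrix factorization. For $0<\lambda<1$, we do not determine the constant beyond first order.

## Problem Formulation

This section defines the instances, the estimator and its worst-case constant.

### Empirical Risk and Excess Risk

An *instance* consists of a finite-dimensional Euclidean space, a distribution of examples $x$, and a loss $f(w;x)$ that is convex and $L$-Lipschitz in $w$. The risk $R(w)=\mathbb E f(w;x)$ is finite and has a minimizer $w_*$ with $\|w_*\|\le D$. For an i.i.d. sample $S=(x_1,\dots,x_n)$, write $R_S(w)=\frac1n\sum_i f(w;x_i)$.

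The excess risk of an estimator $w$ is $\mathbb ER(w)-R(w_*)$. Li et al. compare with $\mathbb E\min R_S$, which is at most $R(w_*)$, so their statements imply bounds on excess risk.

### Random Shrinkage

Fix $s\in(0,1)$ and $\lambda\in[0,1]$. Let $W_1,\dots,W_n$ be i.i.d. and independent of $S$, equal to $\lambda$ with probability $s$ and to $1$ otherwise. These are the weights in ERMMA's update rule. Put
$$q=1-s,\qquad \epsilon=1-\lambda,\qquad m=\mathbb EW_1=q+s\lambda,\qquad m_2=\mathbb EW_1^2 .$$
With fixed weights and $L_2$-regularization, the trained model is
$$\hat w_\mu=\arg\min_w\ \frac1n\sum_{i=1}^nW_if(w;x_i)+\frac\mu2\|w\|^2 .$$
The case $\lambda=1$ has equal weights, and the case $\lambda=0$ drops the selected examples.

**Definition 1.** *The worst-case constant of fixed shrinkage is*
$$C_n(s,\lambda)=\frac{\sqrt n}{DL}\ \inf_{\mu>0}\ \sup_{\text{instances}}\big(\mathbb ER(\hat w_\mu)-R(w_*)\big).$$

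By scaling, $C_n$ does not depend on $D$ or $L$.

## Risk Reduction by Fixed Shrinkage

In this section, we first relate the generalization error to the influence of one example, and then bound the expected risk.

### Normalization

Replace $f(w;x)$ by $(n\mu/L^2)f(Lw/(n\mu);x)$. The loss is now 1-Lipschitz, $\|w_*\|\le n\mu D/L$, and the estimator, written $w$, minimizes $\sum_iW_if(w;x_i)+\frac12\|w\|^2$. Subtracting a function of $x$, assume $f(w_*;x)=0$.

Suppose that in these units, for all instances,
$$\mathbb ER(w)\le\frac{\|w_*\|^2}{4nm}+A_0. \tag{1}$$
The original excess risk is then at most $\mu D^2/(4m)+A_0L^2/(n\mu)$. Optimizing $\mu$ gives $C_n^2\le A_0/m$.

Our proofs of (1) do not use the optimality of $w_*$. We may therefore assume that $f$ is differentiable: its Moreau envelopes approximate it uniformly, and the estimators converge uniformly by strong convexity. Thus
$$w=-\sum_iW_i\nabla f(w;x_i). \tag{2}$$

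Let $\xi_i=(x_i,W_i)$, and let $E_i$ denote integration over $\xi_i$. For random vectors, write $(F,F')=\mathbb E\langle F,F'\rangle$ and $\|F\|_2^2=(F,F)$. We use the orthogonal decomposition $F=\sum_JF_J$, where $F_J=\prod_{j\in J}(\mathrm{Id}-E_j)\prod_{j\notin J}E_j\,F$ (Efron and Stein 1981).

### Generalization Error Analysis

**Lemma 1.** *For a convex 1-Lipschitz loss and any square-integrable estimator $w(\xi_1,\dots,\xi_n)$,*
$$\mathbb E[R(w)-R_S(w)]\le\Big(\frac{n+1}{n^2}\sum_j\|w-E_jw\|_2^2\Big)^{1/2}.$$

*Proof.* Let $w^{(j)}$ be $w$ with $\xi_j$ replaced by a fresh copy $\xi_0$, and let $y=\frac1n\sum_jw^{(j)}$. Convexity gives $\mathbb Ef(y;x_0)\le\mathbb ER_S(w)$, so the left side is at most $\|w-y\|_2$. We have
$$n(w-y)=\sum_J|J|w_J-\sum_J\sum_{j\in J}w_J^{(j)} .$$
The term $w_J^{(j)}$ lies in the component indexed by $(J\setminus\{j\})\cup\{0\}$, which contains $n-|J|+1$ such terms. Orthogonality and Cauchy–Schwarz give
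$$n^2\|w-y\|_2^2\le\sum_J\big(|J|^2+|J|(n-|J|+1)\big)\|w_J\|_2^2=(n+1)\sum_j\|w-E_jw\|_2^2.\qquad\square$$

Let $w^\omega$ be the regularized estimator with $W_1$ overwritten by $\omega\ge0$. Define
$$b_\omega=\mathbb Ef(w^\omega;x_1),\qquad \Delta=b_\lambda-b_1,\qquad g=\nabla f(w;x_1),\qquad u=E_1w-w,$$
$$\delta=\|u\|_2,\qquad r=\|W_1g-u\|_2,\qquad v=\tfrac1n\|w-\mathbb Ew\|_2^2 .$$
Here $\delta$ is the influence of one example, and $\Delta$ is the gap in training loss between shrunk and unshrunk examples.

**Lemma 2.** *The following hold.*

*(a) If $\omega\le\omega'$, then $\|w^\omega-w^{\omega'}\|_2^2\le(\omega'-\omega)(b_\omega-b_{\omega'})$ and $0\le b_\omega-b_{\omega'}\le\omega'-\omega$.*

*(b) $s\lambda b_\lambda+qb_1\le\|w_*\|^2/(4n)-v$.*

*(c) $\delta^2\le\lambda^2+2q\Delta$.*

*Proof.* Let $F_\omega$ be the objective minimized by $w^\omega$, and write $f_1=f(\cdot;x_1)$. Adding the strong convexity inequalities for $F_\omega$ and $F_{\omega'}$ gives
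$$\|w^\omega-w^{\omega'}\|^2\le(\omega'-\omega)\big(f_1(w^\omega)-f_1(w^{\omega'})\big)\le(\omega'-\omega)\|w^\omega-w^{\omega'}\|,$$
which proves (a).

By (2) and convexity,
$$\sum_iW_if(w;x_i)\le\langle w,w_*-w\rangle=\tfrac14\|w_*\|^2-\|w-w_*/2\|^2.$$
Taking expectations proves (b).

For (c), optimality of $w^1$ and strong convexity of $F_\lambda$ give
$$F_0(w^1)-F_0(w^\lambda)\le f_1(w^\lambda)-f_1(w^1),$$
$$F_0(w^\lambda)-F_0(w^0)\le\lambda\|w^\lambda-w^0\|-\tfrac12\|w^\lambda-w^0\|^2\le\lambda^2/2 .$$
The left sides sum to at least $\frac12\|w^1-w^0\|^2$, so $\|w^1-w^0\|_2^2\le\lambda^2+2\Delta$. Since $w^0$ does not depend on $\xi_1$, part (a) gives
$$\delta^2\le\|w-w^0\|_2^2\le s\lambda^2+q(\lambda^2+2\Delta).\qquad\square$$

By (c), the influence can exceed the smaller weight only if $\Delta>0$. The next lemma is the main step. It shows that $\Delta$ is very small when the influence is nearly maximal and the variance $v$ is small, which is the situation in which the stability bound is nearly tight.

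**Lemma 3.** *We have $r^2+\delta^2\le m_2$. Moreover, for every $t\in[0,1)$,*
$$s\lambda\Delta\le(1-t)\,r\phi+\sqrt{s\epsilon\Delta}\,(r+\phi),\qquad\text{where }\ \phi=\sqrt v+\frac r2\log\frac1{1-t}. \tag{3}$$

*Proof.* Define the self-adjoint contractions
$$U_t=\prod_{j\ge2}\big(t\,\mathrm{Id}+(1-t)E_j\big),\qquad \tilde U_t=\big(t\,\mathrm{Id}+(1-t)E_1\big)U_t .$$
The operator $U_t$ averages over resampling each of $\xi_2,\dots,\xi_n$ with probability $1-t$. Jensen's inequality therefore gives $\mathbb Ef(U_tw^{\omega'};x_1)\le b_{\omega'}$. With $g^\omega=\nabla f(w^\omega;x_1)$, convexity yields
$$b_\omega-b_{\omega'}\le(g^\omega,\,w^\omega-U_tw^{\omega'}). \tag{4}$$
In particular, $G_\omega:=(g^\omega,w^\omega-U_tw^\omega)\ge0$. Put
$$G=(W_1g,\,w-U_tw)=s\lambda G_\lambda+qG_1 .$$

Let $c(t)=(u,U_tu)$ and $\bar c(t)=\frac1{1-t}\int_t^1c$. By the orthogonal decomposition, $c$ is a polynomial with nonnegative coefficients. Hence
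$$\|U_tu\|_2^2=c(t^2)\le c(t)\le\bar c(t).$$

Since $w$ is symmetric in the $\xi_i$, we have $\frac{d}{dt}(w,\tilde U_tw)=nc(t)$. This gives $\bar c(0)=v$. Using (2), symmetry, and $\tilde U_tw=U_tw+(1-t)U_tu$, it also gives
$$\int_t^1c=\frac1n(w,\,w-\tilde U_tw)=(W_1g,\,\tilde U_tw-w)=-G+(1-t)(W_1g,U_tu).$$
Equivalently,
$$\frac G{1-t}+\big(\bar c(t)-c(t)\big)=(W_1g-u,\,U_tu)\le r\sqrt{\bar c(t)}. \tag{5}$$
Both terms on the left are nonnegative. Letting $t\to1$ shows that $(W_1g-u,u)\ge0$. Thus $r^2+\delta^2\le\|W_1g\|_2^2\le m_2$.

Next, $(1-t)\bar c'=\bar c-c\le r\sqrt{\bar c}$ by (5). Either $\bar c$ vanishes identically or it is positive, so integration gives $\sqrt{\bar c(t)}\le\phi$. Consequently,
$$G\le(1-t)r\phi,\qquad \sqrt s\,\lambda\|U_tg^\lambda\|_2\le\|U_t(W_1g)\|_2\le r+\phi .$$
Finally, (4) and Lemma 2(a) give
$$\Delta\le G_\lambda+(U_tg^\lambda,\,w^\lambda-w^1)\le G_\lambda+\|U_tg^\lambda\|_2\sqrt{\epsilon\Delta}.$$
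Multiplying by $s\lambda$ and using $s\lambda G_\lambda\le G$ proves (3). □

### Expected Risk Analysis

We first record what the standard leave-one-out argument gives (cf. Bousquet and Elisseeff 2002; Zhang 2003).

**Theorem 1.** *For all $n$, $s$ and $\lambda$, we have $C_n^2\le m_2/m^2$.*

*Proof.* Apply Lemma 2 with $n+1$ examples. Then $b_0$ is the risk of the estimator trained on $n$ examples. Part (a) gives $\omega b_0\le\omega b_\omega+\omega^2$. Averaging over $\omega=W_1$ and using (b) proves (1) with $A_0=m_2/m$. □

This bound exceeds $1$ whenever $\lambda<1$. The true constant can be below $1$.

**Theorem 2.** *Let $\lambda\in[1/2,1)$ and $\rho=1-\lambda/m=q\epsilon/m$. For every $n$,*
$$C_n(s,\lambda)^2\le1-\rho+\frac{40}{s}\,\rho^2\Big(1+\log\frac1\epsilon\Big)^2+\frac1n .$$
*Moreover, $C_n(0.8,0.8)^2\le41/42+1/n$.*

*Proof.* We have $\mathbb ER_S(w)=sb_\lambda+qb_1$, and
$$m(sb_\lambda+qb_1)=s\lambda b_\lambda+qb_1+sq\epsilon\Delta .$$
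Since $\delta\le1$, Lemma 1 and Lemma 2(b) give
$$\mathbb ER(w)\le\frac{\|w_*\|^2}{4nm}+A+\frac1{2n},\qquad A:=\delta+\frac{sq\epsilon\Delta-v}{m}.$$
As $m\ge1/2$, it remains to bound $A/m$. If $A\ge a>0$, then
$$\delta^2\ge a^2+2a(\delta-a)\ge a^2+\frac{2a}{m}(v-sq\epsilon\Delta). \tag{6}$$

For the first claim, we may assume $A\ge\lambda$. Use (6) with $a=\lambda$, together with $r^2+\delta^2\le m_2=\lambda^2+q\epsilon(2-\epsilon)$. Since $2\lambda\ge m\ge s\lambda$ and $\Delta\le\epsilon\le1/2$,
$$r^2+v\le q\epsilon(2-\epsilon)+2q\epsilon^2\le\tfrac52q\epsilon .$$
Take $t=\lambda$ in (3), and put $\ell=\log(1/\epsilon)\ge\log2$. By Cauchy–Schwarz,
$$Y:=(r+\phi)^2\le\big(1+(1+\ell/2)^2\big)(r^2+v)\le\tfrac52(1+\ell)^2q\epsilon .$$
Inequality (3) gives $s\Delta/2\le\epsilon Y/4+\sqrt{s\Delta\cdot\epsilon Y}$, so $s\Delta\le5\epsilon Y$. By Lemma 2(c),
$$A\le\lambda+\frac{q\Delta}\lambda+\frac{sq\epsilon\Delta}{m}\le\lambda+3q\Delta\le\lambda+\frac{40}s(1+\ell)^2q^2\epsilon^2 .$$
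Dividing by $m$ and using $q^2\epsilon^2/m\le\rho^2$ proves the claim.

For $s=\lambda=0.8$, we have $m=0.84$ and $m_2=0.712$. Suppose $A\ge0.82$. Then (6) gives
$$\delta^2\ge0.6724+1.95v-\Delta/16 .$$
Lemma 2(c) gives $\delta^2\le0.64+0.4\Delta$, so $\Delta>0.07$. Lemma 3 now gives
$$r^2+1.95v\le0.0396+\Delta/16\le0.63\Delta .$$
Hence $r\sqrt v\le0.23\Delta$ and $(r+\sqrt v)^2\le(1+1/1.95)\cdot0.63\Delta\le\Delta$. At $t=0$, inequality (3) implies $0.64\Delta\le0.23\Delta+0.4\Delta$, a contradiction. Thus $A/m<41/42$. □

## Limit of the Risk Reduction

In this section, we first construct a family of projections and then use it to bound $C_n$ from below.

### Construction of the Projections

**Lemma 4.** *For every $\eta\in(0,1/4)$ there are $K$ and $N_0$ with the following property. For every real $N\ge N_0$ and integer $M\ge2N$, there are orthogonal projections $P_1,\dots,P_M$ on a space of dimension at most $(M+1)^K$, and a vector $h$ with $\|h\|\le\eta$, such that every $I\subseteq[M]$ with $\big||I|-N\big|\le N^{2/3}$ admits a decomposition*
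$$h=z_I+\sum_{x\in I}p_x$$
*satisfying:*

- *for $x\in I$: $P_xz_I=0$, $P_xp_x=p_x$ and $\|p_x\|\le1/\sqrt N$;*
- *for $x\notin I$: $\|P_xz_I\|\ge(1-\eta)/\sqrt N$.*

*Proof.* Let $H_-=\sum_{j=1}^K\frac1{j+1}$ and $H_+=\sum_{j=1}^K\frac{j+1}{j^2}$. Both equal $\log K+O(1)$. Fix $K$ so that $2/\sqrt{H_+}\le\eta$ and $H_-/H_+>(1-\eta)^2$. Limits below are taken as $N\to\infty$, uniformly in $M$ and $I$.

Set $\pi_0=1$ and $\pi_j=(j-1)!/((j+1)N^j)$ for $1\le j\le K$. Take an orthogonal basis $(e_J)$, indexed by the sets $J\subseteq[M]$ with $|J|\le K$, such that $\|e_J\|^2=1/\pi_{|J|}$. All sets $J$ below have size at most $K$.

Let $P_x$ project onto the span of the vectors $e_{J\setminus\{x\}}-e_J$ with $x\in J$. For fixed $x$, these vectors are orthogonal and have squared norms $(1+o(1))/\pi_{|J|}$.

Let $k=|I|$. Suppose $y\in\operatorname{span}\{e_J:J\subseteq I\}$ and $\langle y,e_J\rangle=y_{|J|}$ for $J\subseteq I$. Counting the sets of each size gives
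$$N\|P_xy\|^2=(1+o(1))\sum_{j=1}^K\frac1{j+1}\times\begin{cases}(y_{j-1}-y_j)^2,&x\in I,\\ y_{j-1}^2,&x\notin I.\end{cases} \tag{7}$$

Put $t_j=\sum_{l=j}^K\binom kl\pi_l$. Then $t_j\to\frac1j-\frac1{K+1}$ for $j\ge1$, and $t_0\to Z:=2-\frac1{K+1}$. With $\zeta=Z/\sqrt{H_+}\le\eta$, define
$$h=\zeta e_\emptyset,\qquad z_I=\frac\zeta{t_0}\sum_{J\subseteq I}\pi_{|J|}e_J,\qquad p_x=\frac\zeta{t_0}\sum_{J:\,x\in J\subseteq I}\frac{t_{|J|}}{|J|\binom k{|J|}}\big(e_{J\setminus\{x\}}-e_J\big).$$
Let $\bar e_j$ be the average of $e_J$ over the $j$-subsets of $I$. Summation by parts gives
$$\sum_{x\in I}p_x=\frac\zeta{t_0}\sum_{j=1}^Kt_j(\bar e_{j-1}-\bar e_j)=h-z_I .$$
Equation (7) applies to $z_I$ with all $y_j=\zeta/t_0$. Thus $P_xz_I=0$ for $x\in I$, and $N\|P_xz_I\|^2\to H_-/H_+$ for $x\notin I$. Finally,
$$N\|p_x\|^2=\frac{1+o(1)}{H_+}\sum_{j=1}^K\frac{t_j^2}{j\binom kj\pi_j}\ \longrightarrow\ \frac1{H_+}\sum_{j=1}^K(j+1)\Big(\frac1j-\frac1{K+1}\Big)^2<1.\qquad\square$$

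### Expected Risk Lower Bound

**Theorem 3.** *Fix $s$ and $\lambda$. Let $\kappa=\lambda$ if $\lambda>0$, and $\kappa=1$ if $\lambda=0$. There is a sequence of instances on which, with probability $1-o(1)$, simultaneously for all $\mu>0$,*
$$R(\hat w_\mu)-R(w_*)\ge(1-o(1))\,DL\sqrt{\frac\kappa{mn}} .$$
*In particular, $\liminf_nC_n^2\ge\kappa/m$.*

*Proof.* Take $D=L=1$ and fix $\eta\in(0,1/4)$. Apply Lemma 4 with $M=n^2$, taking $N=n$ if $\lambda>0$ and $N=qn$ otherwise. Adjoin a unit vector $w_*$ orthogonal to that space, with $P_xw_*=0$. Put
$$\gamma=\sqrt{\frac{\kappa N}{mn}}\le1,\qquad\theta=(1-3\eta)\frac\gamma{\sqrt N},\qquad\nu=w_*+\gamma h .$$
Let $x$ be uniform on $[M]$, and let
$$f(w;x)=(1-\eta)\|P_xw\|+\theta\,|1-\langle\nu,w\rangle| . \tag{8}$$
This loss is convex and nonnegative, vanishes at $w_*$, and is 1-Lipschitz for large $n$.

Let $I=\{x_i:W_i>0\}$ and $\Sigma=\sum_iW_i$. The expected number of pairs of equal examples is at most $1/2$. By Markov's and Chebyshev's inequalities, with probability $1-o(1)$ we have $\big||I|-N\big|\le N^{2/3}$ and $\Sigma\le(1+\eta)mn$. On this event, put $\nu_I=w_*+\gamma z_I$. Lemma 4 gives $\nu-\nu_I\perp\nu_I$ and
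$$|\langle\nu-\nu_I,w\rangle|\le\frac\gamma{\sqrt N}\sum_{x\in I}\|P_xw\| . \tag{9}$$

Each $x\in I$ has total weight at least $\kappa$, and $\Sigma\theta\gamma/\sqrt N\le(1-\eta)\kappa$. Therefore
$$\sum_iW_if(w;x_i)\ge\Sigma\theta\,|1-\langle\nu_I,w\rangle|,$$
with equality on the line $\mathbb R\nu_I$. Orthogonal projection onto this line increases neither the weighted loss nor the norm. Hence $\hat w_\mu$ lies on the line for every $\mu$.

Since $\langle\nu,\nu_I\rangle=\|\nu_I\|^2\le1+\eta^2$, for large $n$ every $\tau\in\mathbb R$ satisfies
$$R(\tau\nu_I)\ge\Big(1-\frac{|I|}M\Big)(1-\eta)^2\frac{\gamma|\tau|}{\sqrt N}+\theta\big(1-(1+\eta^2)|\tau|\big)\ge\theta . \tag{10}$$
The last step uses $(1-3\eta)(1+\eta^2)<(1-\eta)^2$. Letting $\eta\to0$ slowly with $n$ completes the proof. □

**Remark 1.** Theorems 1–3 give the following comparison for fixed $s\in(0,1)$.

| Fixed weights | Limit points of $C_n^2$ as $n\to\infty$ |
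|---|---|
| Equal, $\lambda=1$ | $1$ |
| Dropped, $\lambda=0$ | $1/(1-s)$ |
| Shrunk, $\epsilon=1-\lambda\to0$ | $1-(1-s)\epsilon+O_s(\epsilon^2\log^2(1/\epsilon))$ |
| $s=\lambda=0.8$, as in ERMMA's experiments | in $[20/21,\ 41/42]$ |

The comparison is between worst cases. The ratio $H_-/H_+$ converges only logarithmically, so we do not claim the separation at practical sample sizes.

## Extension to Redrawn Weights

ERMMA selects new examples for shrinkage in each epoch. This section shows that doing so returns the constant to $1$.

Let the loss be $\beta$-smooth, and redraw all weights independently every $B$ steps. The choice $B=n$ corresponds to one draw per epoch. Starting from $w_0=0$, run
$$w_{t+1}=(1-\alpha\mu)w_t-\alpha V_t\nabla f(w_t;x_{i_t}),$$
where the indices $i_t$ are i.i.d. uniform on $[n]$ and $V_t$ is the current weight of example $i_t$. The output is $\bar w_T=\frac1T\sum_{t<T}w_t$. Call $(\alpha,\mu,T)$ *admissible* if $0<\alpha\le2/\beta$ and $0\le\alpha\mu\le1/2$.

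**Theorem 4.** *Fix $s$ and $\lambda$.*

*(a) For every $n$, $B$ and $\beta$-smooth instance, the choice $\mu=0$, $\alpha=D\sqrt n/(LmT)$ gives*
$$\limsup_{T\to\infty}\ \mathbb ER(\bar w_T)-R(w_*)\le\Big(1+\frac1{4n}\Big)\frac{DL}{\sqrt n}.$$

*(b) If $\beta=\beta_n$ and $B=B_n$ satisfy $\beta D/(LB\sqrt n)\to\infty$, there are $\beta$-smooth instances on which every admissible choice has excess risk at least $(1-o(1))DL/\sqrt n$.*

*Proof.* Take $D=L=1$. By induction $\mu\|w_t\|\le1$, so each step has length at most $2\alpha$. Given $S$, the pair $(i_t,V_t)$ is independent of the iterate at the last redraw. Comparing $w_t$ with that iterate shows that, for any $\chi(w;x)$ that is 2-Lipschitz in $w$ and may depend on $S$,
$$\mathbb E[V_t\chi(w_t;x_{i_t})\mid S]\ge m\,\mathbb E\Big[\frac1n\sum_i\chi(w_t;x_i)\,\Big|\,S\Big]-8\alpha B. \tag{11}$$

*Part (a).* Let $\chi(w;x)=f(w;x)-f(w_*;x)$. Summing
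$$\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-2\alpha V_t\chi(w_t;x_{i_t})+\alpha^2$$
and using (11) gives $\mathbb ER_S(\bar w_T)-R(w_*)\le1/(2\sqrt n)+O(\alpha B/m)$.

A gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is nonexpansive (Hardt, Recht, and Singer 2016). For large $T$, skipping all updates on example $j$ therefore changes $\bar w_T$ by at most
$$\alpha\sum_{t<T}(1-t/T)V_t\mathbf 1\{i_t=j\}.$$
The blocks of $B$ steps are independent, so this tends to $1/(2\sqrt n)$ in $L^2$. The run with skipped updates does not depend on $x_j$. Apply Lemma 1 conditionally on the indices and weights, and then Jensen's inequality. The limiting generalization error is at most $\sqrt{1+1/n}/(2\sqrt n)$, which proves (a).

*Part (b).* Take (8) with $N=n$, $\gamma=1$ and $\theta=(1-3\eta)/\sqrt n$, and keep writing $R$ for its risk. Let $\mathsf H(a)$ equal $\beta a^2/2$ for $|a|\le1/\beta$ and $|a|-1/(2\beta)$ otherwise. The hard loss is
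$$\tilde f(w;x)=(1-\eta)\mathsf H(\|P_xw\|)+\theta\,\mathsf H(1-\langle\nu,w\rangle).$$
For large $n$ it is convex, 1-Lipschitz and $\beta$-smooth. It is nonnegative, vanishes at $w_*$, and is within $1/(2\beta)$ of $f$.

Condition on a sample whose set $I$ of distinct values satisfies the size condition of Lemma 4. Let $\psi(w)=\frac1n\sum_i\|P_{x_i}w\|$, and let $Q$ project onto the sum of the ranges of $P_x$, $x\in I$. Then $Q\nu=\nu-\nu_I$. By (9), for $x\in I$,
$$\langle\nabla\tilde f(w;x),Qw\rangle\ge\chi(w;x)-1/\beta,\qquad\chi(w;x):=(1-\eta)\|P_xw\|-(1-3\eta)\psi(w).$$
The sample average of $\chi$ is $2\eta\psi$. Also,
$$\|Qw_{t+1}\|^2\le\|Qw_t\|^2-2\alpha(1-\alpha\mu)V_t\big(\chi(w_t;x_{i_t})-1/\beta\big)+\alpha^2 .$$
Sum over $t$, using $w_0=0$, (11) and convexity of $\psi$. This gives
$$2\eta m\,\mathbb E[\psi(\bar w_T)\mid S]\le8\alpha B+1/\beta+\alpha\le19B/\beta . \tag{12}$$

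Every gradient is a combination of $\nu$ and a vector $P_xw$ with $x\in I$. These projections preserve $\operatorname{span}\{e_J:J\subseteq I\}$. Hence $\bar w_T=\tau\nu_I+y'$, where $y'$ lies in this span and in the range of $Q$.

Let $y$ be the average of $y'$ over the permutations of $I$, acting on the basis $(e_J)$. Symmetry and convexity give $R(\bar w_T)\ge R(\tau\nu_I+y)$, and $\|P_xy\|\le2\psi(\bar w_T)$ for $x\in I$.

Since $y\perp z_I$, a positively weighted mean of the numbers $y_0,\dots,y_K$ in (7) is zero. Thus $\max_j|y_j|\le\sum_j|y_{j-1}-y_j|$. By (7), $\|P_xy\|=O_K(\psi(\bar w_T))$ for $x\notin I$ as well. By (9), $\theta|\langle\nu,y\rangle|\le2\psi(\bar w_T)$. Now (10) gives
$$R(\bar w_T)\ge\theta-O_K(\psi(\bar w_T)).$$
By (12), the conditional excess risk for $\tilde f$ is at least $\theta-O_{\eta,m}(B/\beta)=(1-3\eta-o(1))/\sqrt n$, uniformly over admissible choices. The conditioning event has probability $1-o(1)$. Let $\eta\to0$ slowly. □

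**Remark 2.** With redrawn weights, the constant $\sqrt2$ of Hardt, Recht, and Singer can be lowered to $1$ and no further in any bound valid for all $\beta$. Theorem 6 of Li et al. is stated for all $\beta$. At $s=0.9$ and $\lambda=0.1$, which their Remark 2 allows, it would give the constant $\sqrt{0.722}<1$ as $T\to\infty$. It therefore cannot hold as stated for this algorithm.

## Related Work

Stability bounds for regularized risk minimization were developed by Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010), and leave-one-out bounds by Zhang (2003). Theorem 1 and Lemma 2(a) are weighted forms of these arguments. Theorem 4(a) follows the analysis of Hardt, Recht, and Singer (2016), with Lemma 1 saving a factor of two in the generalization term. The suggestion that shrinking can beat both keeping and dropping is due to Li et al. (2017).

The closest lower bounds we know determine rates up to constant factors. Chen, Jin, and Yu (2018) studied the tradeoff between stability and convergence, and Zhang, Teng, and Zhang (2023) bounded the risk of gradient methods on smooth convex losses from below. Cesari and Colomboni (2026) give a recent account of the minimax order $DL/\sqrt n$ and of the one-pass guarantee with constant $1$. Grimmer and Shen (2026) obtained exact last-iterate bounds for SGD with conditionally unbiased gradients, a model in which a finite sample is not reused to estimate the population gradient. These results do not compare weighting schemes that share the same rate.

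High-dimensional instances on which empirical risk minimization or gradient descent overfits were built by Shalev-Shwartz et al. (2010), Feldman (2016), Amir, Koren, and Livni (2021), and Burla and Livni (2026). Losses given by norms of random projections appear in the first of these works. Lemma 4 chooses the projections so that no constant factor is lost. The insensitivity of our hard instance to the weights resembles the observation of Byrd and Lipton (2019) that importance weights lose their effect once the data are fitted. The operator in Lemma 3 is the standard noise operator on product spaces (O'Donnell 2014).

## Conclusion

For convex Lipschitz losses in unrestricted dimension, equally weighted regularized risk minimization has asymptotic worst-case constant exactly $1$. Mild fixed shrinkage lowers it, and $\lambda/(1-s+s\lambda)$ is both a lower bound on the squared constant and its value to first order. Dropping examples raises the constant, and SGD with weights redrawn every epoch gains nothing uniformly in the smoothness. The exact constant for $0<\lambda<1$, and the best distribution of weights, remain open.
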